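\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inr}[1]{\langle #1 \rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sgn}{\mathrm{sgn}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Question}[Theorem]{Question}
\numberwithin{equation}{section}

\def \proof {\noindent {\bf Proof.}\ \ }
\def \endproof {{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}}

\begin{document}
\title{Column normalization and the gaussian phase transition of basis pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mendelson showed that normalizing the columns of a heavy-tailed random matrix does not enable basis pursuit to recover all sparse vectors. We show that for the recovery of any given vector, normalization removes the effect of the tails entirely, provided the variance is finite. Consider the $m\times d$ column-normalized matrix generated by a mean-zero random variable $x$. We prove that its sharp threshold for recovering an $s$-sparse vector is the gaussian one, as $s\to\infty$ and with no restriction on $d$, if and only if $\E x^2<\infty$. Without normalization the same is true if and only if $x$ has an exponential moment. In both cases, if the condition is violated then no constant multiple of $s\log(ed/s)$ measurements suffices. The proof also shows that the Donoho--Tanner curve is universal for iid mean-zero entries under a second moment alone.
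\end{abstract}

\section{Introduction}
Let $A$ be an $m\times d$ matrix and let $v\in\R^d$ have few nonzero coordinates. \emph{Basis pursuit} attempts to find $v$ from the data $Av$ by solving
\begin{equation}\label{eq:BP}
\min\|t\|_1 \quad \text{subject to} \quad At=Av .
\end{equation}

\begin{Definition}
The matrix $A$ recovers $v$ if $v$ is the only solution of \eqref{eq:BP}. It has the exact reconstruction property of order $s$ if it recovers every vector with at most $s$ nonzero coordinates.
\end{Definition}

Throughout, $x$ is a mean-zero random variable that is not identically zero, and $\Gamma=(x_{ij})$ is an $m\times d$ matrix of independent copies of $x$, with columns $\Gamma_1,\dots,\Gamma_d$. The \emph{column-normalized} matrix $\tilde\Gamma$ has columns $\Gamma_j/\|\Gamma_j\|_2$; a zero column is left unchanged.

Lecu\'e and Mendelson \cite{LM} proved that $m\sim s\log(ed/s)$ rows give $\Gamma$ the exact reconstruction property if about $\log d$ moments of $x$ are subgaussian, and that this assumption can hardly be weakened. They need the moments only to bound the longest column. Lecu\'e therefore asked whether four moments are enough for $\tilde\Gamma$, and Mendelson showed that they are not.

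\begin{Theorem}[\cite{Men}]\label{thm:Men}
Given $2\le p\le\log d$, there is a symmetric, variance one $x$ with $\|x\|_{L_q}\le c_1\sqrt q$ for $2\le q\le p$, for which $\tilde\Gamma$ lacks the exact reconstruction property of order $2$ with probability at least $1-2e^{-c_2m}$ whenever $m\le c_3\sqrt p\,d^{1/p}$.
\end{Theorem}

This leaves unexplained the benefit of normalization that is seen in practice, and that is pointed out in \cite{Men}. The bad vector in Theorem \ref{thm:Men} is found by inspecting the matrix: it is supported on two columns that have a large entry in the same row. The theorem says nothing about a signal that is fixed before the matrix is drawn.

\vskip0.3cm
For such a signal the gaussian benchmark is known exactly. Let $g$ be a standard gaussian variable and set
$$
\Psi(\rho)=\inf_{\lambda\ge0}\Bigl(\rho(1+\lambda^2)+(1-\rho)\E(|g|-\lambda)_+^2\Bigr),\qquad m^*(s,d)=d\,\Psi(s/d).
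$$
A gaussian matrix passes from failure to success at $m^*(s,d)$ rows \cite{DT1,ALMT}, and the graph of $\Psi$ is the (weak) Donoho--Tanner curve. We use a few elementary facts. The function $\Psi$ is continuous, $\rho\le\Psi(\rho)<1$ for $\rho<1$, and $\Psi(\rho)=(2+o(1))\rho\log(1/\rho)$ as $\rho\to0$. Thus $m^*(s,d)$ is within absolute constants of $s\log(ed/s)$. Also, $m^*(s,s)=s$ and $0\le m^*(s,d+1)-m^*(s,d)\le1$.

\begin{Definition}\label{def:PT}
A random matrix model has the gaussian phase transition if for every $0<\eps<1$ there is $s_0$ with the following property. For all $d\ge s\ge s_0$ and every $v\in\R^d$ with exactly $s$ nonzero coordinates, the probability that the $m\times d$ matrix recovers $v$ is
\begin{description}
\item{(a)} at least $1-\eps$ if $m\ge(1+\eps)m^*(s,d)$;
\item{(b)} at most $\eps$ if $m\le(1-\eps)m^*(s,d)$.
\end{description}
\end{Definition}
Note that $d$ may be arbitrarily large compared with $s$.

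Donoho and Tanner \cite{DT2} observed numerically that the transition does not seem to depend on the law of the entries. For $s$ proportional to $d$, this was proved by Bayati, Lelarge and Montanari \cite{BLM} for a class of subgaussian entries, and by Oymak and Tropp \cite{OT} for symmetric entries with more than four moments. A recent criterion \cite{Proj} covers many structured matrices when the support and the signs of $v$ are random. For $s=o(d)$, the bounds with good constants that we know of require subgaussian entries (see \cite[Chapter 9]{FR}). As for normalized matrices, the restricted eigenvalue estimates of Oliveira \cite{Oli} and of van de Geer and Muro \cite{GM} apply to a fixed support. They assume more than two moments and do not locate the threshold.

\begin{Question}\label{qu}
For which $x$ does $\tilde\Gamma$ have the gaussian phase transition? Is the answer different for $\Gamma$?
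\end{Question}

Our main result answers the first part of Question \ref{qu}.

\begin{Theorem}\label{thm:main}
The following are equivalent.
\begin{description}
\item{(1)} $\E x^2<\infty$.
\item{(2)} $\tilde\Gamma$ has the gaussian phase transition.
\item{(3)} There is a constant $C$ such that for all $1\le s\le d$ and $m\ge Cs\log(ed/s)$, each fixed $s$-sparse vector is recovered by $\tilde\Gamma$ with probability at least $1/2$.
\end{description}
\end{Theorem}

The next theorem answers the second part, and shows how much of Theorem \ref{thm:main} is due to the normalization.

\begin{Theorem}\label{thm:plain}
If $\tilde\Gamma$ is replaced by $\Gamma$, then each of (2) and (3) holds if and only if $\E\exp(c|x|)<\infty$ for some $c>0$. If only $\E x^2<\infty$, then for every $\rho_0>0$ the matrix $\Gamma$ satisfies Definition \ref{def:PT} in the range $s\ge\rho_0d$.
\end{Theorem}

Thus column normalization lowers the necessary and sufficient condition from an exponential moment to a second moment. The last assertion of Theorem \ref{thm:plain} is the universality of the Donoho--Tanner curve with no symmetry, smoothness or higher moments.

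Theorem \ref{thm:main} is the combination of three statements.

\begin{Theorem}\label{thm:upper}
Let $\mathcal F$ be a class of mean-zero, variance one random variables whose squares are uniformly integrable. Then $\tilde\Gamma$ satisfies part (a) of Definition \ref{def:PT} for every $x\in\mathcal F$, with $s_0$ depending only on $\eps$ and $\mathcal F$.
\end{Theorem}

\begin{Theorem}\label{thm:lower}
If $\E x^2<\infty$, then $\tilde\Gamma$ satisfies part (b) of Definition \ref{def:PT}.
\end{Theorem}

\begin{Theorem}\label{thm:infinite}
Let $\E x^2=\infty$ and $c>0$. If $m\to\infty$ and $d\ge e^{cm}$, then the probability that $\tilde\Gamma$ recovers $e_1+e_2$ tends to zero.
\end{Theorem}

Indeed, Theorems \ref{thm:upper} and \ref{thm:lower} show that (1) implies (2), and Theorem \ref{thm:infinite} shows that (3) implies (1). That (2) implies (3) is clear for $s\ge s_0$. For smaller $s$, enlarge the support of $v$ (and $d$, if needed) to size $s_0$. By \eqref{eq:NSP} below, this can only make recovery harder.

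\begin{Remark}
Theorem \ref{thm:upper} applies to the class $\|x\|_{L_4}\le L$ of Lecu\'e's question, and so to the very matrices of Theorem \ref{thm:Men} when $p\ge4$. For a fixed vector that question therefore has a positive answer, with the gaussian constant. This is so even though the extreme singular values of $\tilde\Gamma$ remain sensitive to the tail of $x$ \cite{LLLXZ,LPZZ}. Our arguments are asymptotic and give no useful estimate on $s_0$.
\end{Remark}

Several ingredients of the proofs come from earlier work. Lemma \ref{lemma:RE} is a variant of the use of Maurey's empirical method in \cite{LM,Oli}, and inexact dual certificates are used, for example, in \cite{CP}. The truncation in Lemma \ref{lemma:self} follows Shao's treatment of self-normalized sums \cite{Shao}. The row replacement in Lemma \ref{lemma:compare} is in the spirit of \cite{MS}, and Lemma \ref{lemma:net} is related to the floating body inclusion of \cite{GKKMR}. We also use two theorems without proof.

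\begin{description}
\item{$\bullet$} (Tikhomirov \cite{Tik}.) Let $\alpha,\beta>0$ and $\gamma>1$. There are $u,c,N_0>0$, depending only on these numbers, such that if $N\ge\max\{N_0,\gamma n\}$ and $M$ is an $N\times n$ matrix with iid entries satisfying $\sup_a\PP(|M_{11}-a|\le\alpha)\le1-\beta$, then
\begin{equation}\label{eq:Tik}
\PP\bigl(s_{\min}(M)\le u\sqrt N\bigr)\le e^{-cN}.
\end{equation}
\item{$\bullet$} (The kinematic formula, \cite[Theorem I]{ALMT}.) For a closed convex cone $\mathcal C\subset\R^d$, let $\delta(\mathcal C)$ be the expected squared norm of the projection of a standard gaussian vector onto $\mathcal C$; equivalently, its expected squared distance from the polar cone. Let $G$ be an $n\times d$ gaussian matrix, fix $c>0$ and let $d\to\infty$. Then $\PP(\ker G\cap\mathcal C=\{0\})$ tends to $1$ if $n\ge\delta(\mathcal C)+cd$, and to $0$ if $n\le\delta(\mathcal C)-cd$.
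\end{description}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}
Let $S$ be the support of $v$ and let $\sigma_j=\sgn(v_j)$ for $j\in S$. Put
$$
D(y)=\|y\|_2/\sqrt m,\qquad D_j=D(\Gamma_j),\qquad A_j=\Gamma_j/D_j,
$$
with $0/0=0$, so that $A=\sqrt m\,\tilde\Gamma$. We write $Y$ for an independent copy of a column of $\Gamma$. The directional derivative of the $\ell_1$ norm at $v$ shows that, when all $D_j$ are positive, $A$ recovers $v$ if and only if
\begin{equation}\label{eq:NSP}
F(h):=\sum_{j\in S}\sigma_jD_jh_j+\sum_{j\notin S}D_j|h_j|>0\quad\text{for all }h\in\ker\Gamma\setminus\{0\}.
\end{equation}

If the theorem is false, there is a sequence of counterexamples with $s\to\infty$, along which $x\in\mathcal F$ may vary. Adding columns can only make recovery harder, so we may increase $d$ for as long as $m\ge(1+\eps/2)m^*(s,d)$. Then $m/m^*\to1+\eps/2$. Since $m\ge(1+\eps)s$ and $m^*\le d$, the ratio $s/d$ stays away from $1$. Passing to a subsequence, we have
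\begin{equation}\label{eq:seq}
s\to\infty,\qquad s/d\to\rho\in[0,1),\qquad m/m^*(s,d)\to\tau\in(0,\infty)
\end{equation}
with $\tau>1$. It suffices to show that $v$ is recovered \emph{with high probability}, by which we mean with probability tending to $1$ along the sequence. Constants may depend on $\mathcal F$, $\rho$ and $\tau$.

We record the consequences of uniform integrability that will be needed.
\begin{description}
\item{(U)} If $\xi_i$ are independent, centred and drawn from a class with uniformly integrable squares, then the variables $(\sum_iu_i\xi_i)^2$, $\|u\|_2\le1$, are uniformly integrable.
\end{description}
Indeed, truncating and centring the $\xi_i$ splits the sum into a part bounded in $L_4$ and a part that is as small as we like in $L_2$. Next, the law of large numbers, and Hoeffding's inequality for a truncation of $x^2$, give
\begin{equation}\label{eq:D}
\E(D_j-1)^2\le\E|D_j^2-1|\to0,\qquad \PP(D_j\le1-\kappa)\le e^{-c(\kappa)m}.
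\end{equation}
Finally, the hypothesis of \eqref{eq:Tik} holds with the same $\alpha,\beta$ throughout $\mathcal F$. Otherwise some sequence in $\mathcal F$ would converge in probability, and hence in $L_2$, to a constant.

\begin{Lemma}\label{lemma:RE}
There is a constant $C_0$ such that with high probability no column of $\Gamma$ vanishes and, for every $h\in\R^d$,
$$
\|h\|_2\le C_0\Bigl(\frac{\|\Gamma h\|_2}{\sqrt m}+\frac1{\sqrt s}\sum_{j\notin S}D_j|h_j|\Bigr).
$$
\end{Lemma}

\proof We use only the following property of the weights: with high probability there is a set $I_0$ of $(1-o(1))m$ rows such that
\begin{equation}\label{eq:columns}
\sum_{i\in I_0}\min\{A_{ij}^2,\sqrt s\,|A_{ij}|\}\le8m\quad\text{for every }j.
\end{equation}
Here this is obvious, because $\|A_j\|_2^2\le m$.

Fix a small $\eta>0$ and let $k=\lceil\eta s\rceil$. Consider the submatrices of $\Gamma$ with rows in $I$ and columns in $S\cup J$, where $|I|\ge(1-\eta)m$ and $|J|\le k$. Since $m\ge(\tau-o(1))s$, the estimate \eqref{eq:Tik} applies to each of them with $\gamma=(1+\tau)/2$. Since $m\ge cs\log(ed/s)$, there are at most $\exp(C\eta\log(e/\eta)m)$ of them. Hence, if $\eta$ is small enough, then with high probability
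\begin{equation}\label{eq:sparse}
\|(\Gamma t)_I\|_2\ge c\sqrt m\,\|t\|_2
\end{equation}
for all such $I,J$ and all $t$ supported in $S\cup J$. In particular, no column vanishes.

Fix such a $\Gamma$ and a vector $h$, and let $M=\sum_{j\notin S}D_j|h_j|$. By \eqref{eq:sparse} we may assume that $M>0$. Draw $j_1,\dots,j_k\notin S$ independently, choosing $j$ with probability $D_j|h_j|/M$, and set
$$
Z=h_S+\frac Mk\sum_{r=1}^k\frac{\sgn(h_{j_r})}{D_{j_r}}e_{j_r},\qquad\text{so that }\E Z=h.
$$
By \eqref{eq:columns}, on $I_0$ we have $A_j=A_j'+A_j''$ with $\|A_j'\|_2^2\le8m$ and $\|A_j''\|_1\le8m/\sqrt s$. Accordingly, $\Gamma Z-\Gamma h=y'+y''$ on $I_0$, where
$$
\E\|y'\|_2\le M\sqrt{8m/k},\qquad\E\|y''\|_1\le16Mm/\sqrt s.
$$
Obtain $I$ from $I_0$ by deleting the $n=\lfloor\eta m/2\rfloor$ coordinates where $|y''|$ is largest. Then $\|y''_I\|_2\le\|y''\|_1/\sqrt n$, and \eqref{eq:sparse} gives
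$$
c\sqrt m\,\|Z\|_2\le\|\Gamma h\|_2+\|y'\|_2+\|y''\|_1/\sqrt n.
$$
Take expectations and use $\E\|Z\|_2\ge\|h\|_2$.
\endproof

For $0<\kappa<1$ and $z\in\R^m$ let
$$
\mathcal E_\kappa(z)=\sum_{j\in S}\bigl(\inr{\Gamma_j,z}-\sigma_jD_j\bigr)^2+\sum_{j\notin S}\bigl(|\inr{\Gamma_j,z}|-(1-\kappa)D_j\bigr)_+^2 .
$$

\begin{Corollary}\label{cor:cert}
If $s^{-1}\inf_z\mathcal E_\kappa(z)\to0$ in probability for some fixed $\kappa$, then $v$ is recovered with high probability.
\end{Corollary}

\proof Let $h\in\ker\Gamma\setminus\{0\}$ and let $M$ be as above. By Lemma \ref{lemma:RE}, $0<\|h\|_2\le C_0M/\sqrt s$. Therefore
$$
F(h)=F(h)-\inr{\Gamma^Tz,h}\ge\kappa M-\mathcal E_\kappa(z)^{1/2}\|h\|_2\ge\bigl(\kappa-C_0\sqrt{\mathcal E_\kappa(z)/s}\bigr)M,
$$
and \eqref{eq:NSP} follows.
\endproof

It remains to construct $z$.

\vskip0.3cm
\noindent{\bf The case $\rho=0$.} Put $\Lambda=m/s$. By \eqref{eq:seq},
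\begin{equation}\label{eq:Lambda}
\Lambda\to\infty\qquad\text{and}\qquad d/s=\exp\bigl((1+o(1))\Lambda/(2\tau)\bigr).
\end{equation}
The next lemma is the place where normalization replaces an exponential moment.

\begin{Lemma}\label{lemma:self}
Fix $0<\kappa<1/24$ and $K\ge1$. Let $z=\sqrt s\,w/m$, where $w\in\R^m$ is deterministic, $\|w\|_\infty\le K$ and $\|w\|_2^2\le(1+\kappa)m$. Then, far enough along the sequence and uniformly in $w$,
$$
\E\bigl(|\inr{Y,z}|-(1-\kappa)D(Y)\bigr)_+^2\le10p,\qquad\text{where }p=e^{-(1-12\kappa)\Lambda/2}.
$$
\end{Lemma}

\proof Let $q=\inr{Y,z}$ and $\mathcal A=\{|q|>(1-\kappa)D(Y)\}$. For $t\ge1$, let $N_t$ be the number of coordinates with $|Y_i|>\kappa\sqrt{st}/K$, and let $q_t$ be the contribution of the other coordinates to $q$. By the Cauchy--Schwarz inequality,
$$
|q-q_t|\le K\sqrt{N_t/\Lambda}\;D(Y).
$$
Uniform integrability gives $\E N_t=o(1)\Lambda/t$ and $\E q_t=o(1)$, uniformly in $t$. By Chernoff's bound,
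$$
\PP(N_t>\kappa^2\Lambda/K^2)\le(o(1)/t)^{\kappa^2\Lambda/K^2}\le t^{-3}e^{-\Lambda}.
$$
Suppose that $N_t\le\kappa^2\Lambda/K^2$, that $\mathcal A$ occurs, and that $|q|>(1-2\kappa)t$. Then $|q-q_t|\le2\kappa|q|$, and so $|q_t-\E q_t|\ge(1-5\kappa)t$. The variance of $q_t$ is at most $(1+\kappa)/\Lambda$, and its centred summands are bounded by $2\kappa\sqrt t/\Lambda$. By Bernstein's inequality, such a deviation has probability at most
$$
2\exp\Bigl(-\frac{(1-5\kappa)^2t^2\Lambda}{2(1+\kappa+\kappa t^{3/2})}\Bigr)\le2p^{\sqrt t}\le2t^{-3}p.
$$
Hence $\PP(\mathcal A\cap\{|q|>(1-2\kappa)t\})\le3t^{-3}p$ for every $t\ge1$. On $\mathcal A\cap\{|q|\le1-2\kappa\}$ we have $D(Y)\le1-\kappa$, and by \eqref{eq:D} this has probability at most $e^{-cs\Lambda}\le p$. Thus $\PP(\mathcal A)\le4p$, and
$$
\E q^2\one_{\mathcal A}\le4p+\int_1^\infty6t^{-2}p\,dt=10p.
$$
\endproof

Choose $\kappa<1/24$ with $1-12\kappa>1/\tau$. Let $\phi$ be a function that is bounded together with its first two derivatives and satisfies $\E\phi'(g)=1$ and $\E\phi(g)^2<1+\kappa$; a multiple of $\tanh(t/T)$ with $T$ large will do. Set
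$$
\xi_i=\frac1{\sqrt s}\sum_{j\in S}\sigma_jx_{ij},\qquad w_i=\phi(\xi_i),\qquad z=\frac{\sqrt s}{m}w.
$$
Fix $j\in S$ and let $\xi'=\xi_1-\sigma_jx_{1j}/\sqrt s$, which is independent of $x_{1j}$. By Taylor's formula and the central limit theorem,
\begin{align*}
\E\inr{\Gamma_j,z}&=\sqrt s\,\E x_{1j}\bigl(\phi(\xi_1)-\phi(\xi')\bigr)\\
&=\sigma_j\E\phi'(\xi')+O\bigl(\E x^2\min\{1,|x|/\sqrt s\}\bigr)=\sigma_j+o(1).
\end{align*}
The variance of $\inr{\Gamma_j,z}$ is at most $\|\phi\|_\infty^2/\Lambda=o(1)$. Together with \eqref{eq:D}, this shows that the first sum in $\mathcal E_\kappa(z)$ has expectation $o(s)$.

With high probability $\|w\|_2^2\le(1+\kappa)m$, and the columns outside $S$ are independent of $w$. By Lemma \ref{lemma:self} and \eqref{eq:Lambda}, the conditional expectation of the second sum is then at most $10dp=o(s)$. Corollary \ref{cor:cert} completes this case.

\vskip0.3cm
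\noindent{\bf The case $\rho>0$.} Now $z$ is obtained by comparison with a gaussian matrix.

\begin{Lemma}\label{lemma:compare}
Fix $K$, and let $n\to\infty$ and $N=O(n)$. Let $T\subset[-K,K]^n$ be compact and nonempty, and let $Q=\prod_{k\le N}Q_k\subset[-1,1]^N$ be a product of nonempty closed intervals. For an $N\times n$ matrix $M$ set
$$
\Phi(M)=\min_{u\in T}\dist(Mu/\sqrt n,Q).
$$
If the entries of $M$ are independent copies of $x\in\mathcal F$ and those of $G$ are standard gaussian, then $\E\Phi(M)^2\le2\E\Phi(G)^2+o(n)$.
\end{Lemma}

\proof Fix $\eta>0$, and let $T'\subset T$ be an $\eta$-net in $\ell_\infty$ with $|T'|\le e^{Ln}$, where $L=L(K,\eta)$. Let $\beta=L/\eta$ and $f_k=\dist(\cdot,Q_k)^2$. Denoting the rows of $M$ by $M_k$, put
$$
P(M)=-\frac1\beta\log\Bigl(\frac1{|T'|}\sum_{u\in T'}\exp\Bigl(-\beta\sum_{k\le N}f_k\bigl(\inr{M_k,u}/\sqrt n\bigr)\Bigr)\Bigr).
$$
Then $\Phi(M)^2\le P(M)$ and $P(G)\le2\Phi(G)^2+2\eta^2\|G\|^2+\eta n$. Since $\E\|G\|^2=O(n)$ and $\eta$ is arbitrary, it suffices to show that $\E P(M)-\E P(G)=o(n)$.

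Replace the rows one at a time. When all rows but the $k$-th are fixed, $P$ is a constant minus $\beta^{-1}\log W(y)$, where $y$ is the $k$-th row,
$$
W(y)=\int\exp\bigl(-\beta f_k(\inr{y,u}/\sqrt n)\bigr)\,d\nu(u)\in(0,1],
$$
and $\nu$ is a probability measure on $T'$ determined by the other rows. We claim that the two laws of $y$ give values of $\E\log W$ that differ by $o(1)$, uniformly in $\nu$ and $k$.

For a fixed integer $r$, $\E W^r$ is an average over $u_1,\dots,u_r$ of the expectation of a bounded Lipschitz function of $(\inr{y,u_a}/\sqrt n)_{a\le r}$. The coefficients of these sums are at most $K/\sqrt n$. By Lindeberg's theorem, the two values of $\E W^r$ therefore differ by $o(1)$, uniformly. By polynomial approximation on $[0,1]$, the same holds for $\E\log\max\{W,a\}$ for every fixed $a>0$. Finally, Jensen's inequality gives
$$
0\le-\log W\le2\beta\int\bigl(1+\inr{y,u}^2/n\bigr)\,d\nu(u),
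$$
so $\log W$ is uniformly integrable by (U). Letting $a\to0$ proves the claim.
\endproof

Let $Q=\{q\in\R^d:q_j=\sigma_j\text{ on }S,\ |q_j|\le1-\kappa\text{ off }S\}$, and let $\mathcal C$ be the cone of all $h$ with $\inr{h,q}\le0$ for every $q\in Q$. Its polar contains $\lambda Q$ for all $\lambda\ge0$, and hence
$$
\delta(\mathcal C)\le s(1+\lambda^2)+(d-s)\E\bigl(|g|-(1-\kappa)\lambda\bigr)_+^2 .
$$
We may therefore fix $\kappa>0$ and $\gamma$ with $\limsup\delta(\mathcal C)/d<\gamma<\min\{1,\tau\Psi(\rho)\}$. Let $n=\lfloor\gamma d\rfloor$, so that $n\le m$ eventually, and let $G$ be an $n\times d$ gaussian matrix.

With high probability, $\ker G\cap\mathcal C=\{0\}$ and all $n$ singular values of $G$ lie in $[c\sqrt d,3\sqrt d]$. On that event the range of $G^T$ meets $Q$, since a strictly separating functional would be a nonzero element of $\ker G\cap\mathcal C$. Let $u$ be the shortest vector with $G^Tu/\sqrt n\in Q$. Then $\|u\|_2\le C\sqrt n$, and by rotation invariance the direction of $u$ is uniform and independent of its length. Clipping the coordinates of $u$ to $[-K,K]$ thus changes it by a vector of expected squared norm at most $Cn/K^2$.

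Take $T=[-K,K]^n$. Since $0\in T$ we always have $\Phi^2\le d$, and so $\E\Phi(G^T)^2\le Cd/K^2+o(d)$. Apply Lemma \ref{lemma:compare} to the transpose of the first $n$ rows of $\Gamma$, and let $z=(u/\sqrt n,0)\in\R^m$ for a minimizer $u$. Then
$$
\E\mathcal E_\kappa(z)\le C'd/K^2+o(d)+2\sum_j\E(D_j-1)^2=C'd/K^2+o(d).
$$
As $K$ is arbitrary and $d=O(s)$, Corollary \ref{cor:cert} completes the proof of Theorem \ref{thm:upper}.
\endproof

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
In this section $x$ is fixed and has variance one. Consider again a sequence of counterexamples with $s\to\infty$. Recovery is impossible when $m<s$, so $m\ge s$. Delete columns outside $S$ for as long as $m\le(1-\eps)m^*(s,d)$. Since $d\ge m^*\ge s/(1-\eps)$, we arrive at \eqref{eq:seq} with $\tau=1-\eps$. We have to show that recovery fails with high probability.

\vskip0.3cm
\noindent{\bf The case $\rho>0$.} Let $F_0(h)=\sum_{j\in S}\sigma_jh_j+\sum_{j\notin S}|h_j|$. The minimizer $\lambda>0$ in the definition of $\Psi(\rho)$ satisfies $\rho\lambda=(1-\rho)\E(|g|-\lambda)_+$. For a standard gaussian vector $\mathbf g\in\R^d$ put
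$$
h_j=g_j-\lambda\sigma_j\quad(j\in S),\qquad h_j=\sgn(g_j)(|g_j|-\lambda)_+\quad(j\notin S).
$$
By the law of large numbers, $F_0(h)/d\to0$, while $\inr{\mathbf g,h}/d$ and $\|h\|_2^2/d$ both tend to $\Psi(\rho)$. Increase $\lambda$ slightly, which makes the first limit negative, and then clip $h$ at a large level $K$. Since $\tau<1$, there is $c>0$ such that with high probability the resulting vector lies in
$$
T=\{h\in[-K,K]^d:F_0(h)\le-cd\}
$$
and satisfies $\inr{\mathbf g,h}/\|h\|_2\ge\sqrt{m+2cd}$. The set $T$ is compact, convex and does not contain $0$. It therefore generates a closed convex cone $\mathcal C$, and $\delta(\mathcal C)\ge m+cd$.

By the kinematic formula, the kernel of an $m\times d$ gaussian matrix $G$ meets $T$ with high probability. Take $Q=\{0\}$ in Lemma \ref{lemma:compare}. Since $\Phi(G)\le K\|G\|$, we get $\E\Phi(G)^2=o(d)$, and so with high probability some $h\in T$ has $\|\Gamma h\|_2=o(d)$. By \eqref{eq:Tik} applied to $\Gamma^T$, there is $h'$ with $\Gamma h'=\Gamma h$ and $\|h'\|_2=o(\sqrt d)$. Then $h-h'\in\ker\Gamma$, and by \eqref{eq:D},
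$$
F(h-h')\le F_0(h)+K\sum_j|D_j-1|+\Bigl(\sum_jD_j^2\Bigr)^{1/2}\|h'\|_2\le-cd+o(d).
$$
So $v$ is not recovered.

\vskip0.3cm
\noindent{\bf The case $\rho=0$.} For $z\in\R^m$ let
$$
\pi(z)=\PP\bigl(|\inr{Y/D(Y),z}|\ge1\bigr).
$$
The following lemma holds for every law of the entries.

\begin{Lemma}\label{lemma:net}
Let $n=d-s$, and suppose that $m\to\infty$ and $n/m\to\infty$. With high probability, if $A$ recovers $v$ then there is $z\in\R^m$ such that
\begin{equation}\label{eq:dual}
\inr{\Gamma_j,z}=\sigma_jD_j\quad\text{for every }j\in S
\end{equation}
and $\pi(z)\le C(m/n)\log(en/m)$, where $C$ is an absolute constant.
\end{Lemma}

\proof By \cite[Theorem 4.30]{FR}, recovery implies that some $z$ has $\inr{A_j,z}=\sigma_j$ on $S$ and $|\inr{A_j,z}|<1$ off $S$. The sets $\{y:|\inr{y,z}|\ge1\}$ are unions of two half-spaces, so their VC dimension is at most $V=C'm$. By the $\eps$-net theorem \cite{BEHW}, with probability at least $1-e^{-V}$, a sample of $n$ iid points meets every such set of measure at least $C''(V/n)\log(en/V)$. Apply this to $(A_j)_{j\notin S}$.
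\endproof

Recall that $\Lambda=m/s$. By \eqref{eq:Lambda}, the bound in Lemma \ref{lemma:net} equals $\exp(-(1+o(1))\Lambda/(2\tau))$. Since $\tau<1$, Theorem \ref{thm:lower} follows from the next estimate. In the rest of this section $C$ denotes absolute constants.

\begin{Lemma}\label{lemma:main}
Fix $0<\kappa<1/10$. With high probability, every $z$ that satisfies \eqref{eq:dual} has $\pi(z)\ge\exp(-(1+C\kappa)\Lambda/2)$.
\end{Lemma}

The idea is to tilt $Y$ so that its mean becomes the signed average of the columns in $S$, a vector of squared norm about $\Lambda$. We begin by describing the tilt.

Choose a bounded, compactly supported function $\psi$ with
$$
\E\psi(x)=0,\qquad\E x\psi(x)=1,\qquad\|\psi(x)\|_{L_2}\le1+\kappa;
$$
a multiple of $(t-a)\one_{\{|t|\le T\}}$ will do, for large $T$ and suitable $a$. Let $\gamma=\E x^2\psi(x)$. If $x$ is not two-valued, then $1,x,x^2$ are linearly independent on $\{|x|\le T\}$ for large $T$. Hence there is a bounded, compactly supported $\chi$ with
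$$
\E\chi(x)=\E x\chi(x)=0,\qquad\zeta:=\E x^2\chi(x)>0,\qquad\|\chi(x)\|_{L_2}\le\kappa .
$$
If $x$ is two-valued, put $\chi=0$ and $\zeta=0$. Let $\mu_1$ and $\mu_2$ be the first two moments of $x$ conditioned on $|x|\le\sqrt s$. Note that $\PP(|x|>\sqrt s)=o(1/s)$ and $\mu_1=o(s^{-1/2})$. Define
$$
p_b(t)=\frac{\one_{\{|t|\le\sqrt s\}}}{\PP(|x|\le\sqrt s)}+(b-\mu_1)\psi(t)-\frac{\chi(t)}{\sqrt s}.
$$
Fix $0<\theta<1/10$ so small that, for $|b|\le2\theta$ and large $s$, we have $(1+\kappa)^{-1}\le p_b\le1+\kappa$ on $[-\sqrt s,\sqrt s]$. Outside this interval $p_b=0$. Thus $p_b$ is a probability density with respect to the law of $x$, and the corresponding distribution has
\begin{equation}\label{eq:moments}
\text{mean }b\qquad\text{and second moment }\ \mu_2+\gamma(b-\mu_1)-\zeta/\sqrt s .
\end{equation}

\begin{Lemma}\label{lemma:tilt}
There is $c_0=c_0(x)>0$ for which the following holds far enough along the sequence. Let $R\subset\{1,\dots,m\}$, let $b\in[-2\theta,2\theta]^R$ satisfy $\|b\|_2\le(1+3\kappa)\sqrt\Lambda$, and let $\nu_b$ be the product measure on $\R^R$ with densities $p_{b_i}$. Then:
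\begin{description}
\item{(1)} $\nu_b\{y:\inr{y-b,u}\ge0\}\ge2c_0$ for every $u\in\R^R$;
\item{(2)} under $\nu_b$, $\|y\|_2^2$ has mean at most $(1+\kappa)m$ and variance at most $2ms$;
\item{(3)} if $\nu_b(\mathcal A)\ge c_0$, then $\PP(Y_R\in\mathcal A)\ge\exp(-(1+C\kappa)\Lambda/2)$.
\end{description}
\end{Lemma}

\proof The variables $y_i-b_i$ have uniformly integrable squares and variances at least $1/2$. By (U), $Z=\inr{y-b,u}$ satisfies $\E|Z|\ge c\|Z\|_{L_2}$. Since $\E|Z|=2\E Z_+\le2\|Z\|_{L_2}\nu_b(Z>0)^{1/2}$, part (1) follows. Part (2) holds because $p_{b_i}\le1+\kappa$ and $y_i^2\le s$.

For (3), let $r=1+\kappa$. Apply Taylor's formula to $t^r$ where $p_{b_i}\ge1/r$, and the identity $0=1-r+\kappa$ where $p_{b_i}=0$. This gives
$$
\E p_{b_i}(x)^r\le1+\kappa\Bigl(\frac{r^2}2\E(p_{b_i}(x)-1)^2+\PP(|x|>\sqrt s)\Bigr).
$$
Moreover, $\|p_{b_i}(x)-1\|_{L_2}\le r|b_i|+2\kappa/\sqrt s$. It follows that
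$$
\prod_{i\in R}\E p_{b_i}(x)^r\le\exp\bigl(\kappa(1+C\kappa)\Lambda/2\bigr).
$$
By H\"older's inequality, $\PP(Y_R\in\mathcal A)\ge\nu_b(\mathcal A)^{r/\kappa}\bigl(\prod_i\E p_{b_i}(x)^r\bigr)^{-1/\kappa}$. The factor $c_0^{r/\kappa}$ is absorbed because $\Lambda\to\infty$.
\endproof

\noindent{\bf Proof of Lemma \ref{lemma:main}.} Passing to a subsequence, either $s\ge c\sqrt m$ for some $c>0$, or $s=o(\sqrt m)$. The high probability events below involve only the columns in $S$, and do not depend on $z$.

\vskip0.2cm
\noindent\emph{Suppose that $s\ge c\sqrt m$.} Let $S'$ be the set of $j\in S$ with $\|\Gamma_j\|_\infty\le\theta s/10$. Since $m\PP(|x|>\theta s/10)=o(1)$, with high probability $|S'|=(1-o(1))s$. Given $S'$, the entries of these columns are iid, with mean $o(1/s)$ and variance $1+o(1)$. Let $\bar x=s^{-1}\sum_{j\in S'}\sigma_j\Gamma_j$.

By Bennett's inequality, a sum of independent centred variables bounded by $a$, of total variance at most $V$, exceeds $t$ with probability at most $(eV/(at))^{t/a}$. With $a=\theta s/5$, $t=4a$ and $V=2s$, we get $\PP(|\bar x_i|>\theta)=O(s^{-4})=o(1/m)$. So with high probability $\|\bar x\|_\infty\le\theta$. By (U) and the law of large numbers, $\|\bar x\|_2^2\le(1+o(1))\Lambda$. By \eqref{eq:dual} and \eqref{eq:D},
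$$
\inr{\bar x,z}=\frac1s\sum_{j\in S'}D_j=1+o(1).
$$
Apply Lemma \ref{lemma:tilt} to $b=(1+2\kappa)\bar x$. By its first two parts, with $\nu_b$-probability at least $c_0$ we have $\inr{y,z}\ge1+\kappa\ge D(y)$. The third part gives the claim.

\vskip0.2cm
\noindent\emph{Suppose that $s=o(\sqrt m)$.} Now some coordinates of the average may be too large to be reached by tilting. On those coordinates we make $Y$ imitate one of the columns in $S$. Let
$$
\bar x=\frac1s\sum_{j\in S}\sigma_j\Gamma_j,\qquad B=\{i:|\bar x_i|>\theta\},\qquad R=\{1,\dots,m\}\setminus B.
$$
Fix $j\in S$. If $i\in B$ and $|x_{ij}|\le\theta s/2$, then the other $s-1$ terms of $s\bar x_i$ have a sum exceeding $\theta s/2$ in absolute value. That event is independent of $x_{ij}$ and, by (U), has probability $o(1/s)$. So for every $f\ge0$,
\begin{equation}\label{eq:B}
\E f(x_{ij})\one_{\{i\in B\}}\le\E f(x)\one_{\{|x|>\theta s/2\}}+o(1/s)\,\E f(x).
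\end{equation}
The right-hand side is $o(1/s)$ for any fixed $f$ with $\E f(x)^2<\infty$, by the Cauchy--Schwarz inequality. It is also $o(1/s)$ for $f(t)=t^2\one_{\{|t|\le\sqrt s\}}$. Using \eqref{eq:B} with $f=1$, together with (U) and \eqref{eq:D}, we have with high probability
\begin{equation}\label{eq:typical}
|B|=o(\Lambda),\quad\|\bar x\|_2^2=(1+o(1))\Lambda,\quad\min_{j\in S}D_j\ge\frac12,\quad\sum_{j\in S}D_j\le2s.
\end{equation}

We first show that the imitation is cheap. Let
$$
\omega(t)=\min\bigl\{\PP(t\le x\le t+1),\ \PP(t-1\le x\le t)\bigr\}
$$
and $a_k=\PP(\lfloor x\rfloor=k)$. If $\xi,\xi'$ are iid, then $U=\PP(\xi'\ge\xi\,|\,\xi)$ satisfies $\PP(U\le u)\le u$, and thus $\E U^{-1/2}\le2$. Applying this to $\pm x$ conditioned on $\lfloor x\rfloor=k$ gives
$$
\E\omega(x)^{-1/2}\le4\sum_k\sqrt{a_k}<\infty;
$$
the series converges because $\sum_kk^2a_k<\infty$. By \eqref{eq:B} with $f=\omega^{-1/4}$ and the independence of the rows, $\E\prod_{i\in B}\omega(x_{ij})^{-1/4}\le e^{o(\Lambda)}$. Since $s=o(\Lambda)$, Markov's inequality and the union bound show that, with high probability, $\prod_{i\in B}\omega(x_{ij})\ge e^{-\kappa\Lambda}$ for all $j\in S$. In that case, whatever $z$ is, each of the events
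$$
\mathcal B_j=\bigl\{|Y_i-x_{ij}|\le1\text{ and }\sigma_jz_i(Y_i-x_{ij})\ge0\text{ for all }i\in B\bigr\}
$$
has probability at least $e^{-\kappa\Lambda}$ with respect to $Y$.

Next, for $j\in S$ let
$$
H_j(y)=\sigma_j\inr{y,z}-\frac{D_j^2+D(y)^2}{2D_j}=\sigma_j\inr{y-\Gamma_j,z}-\frac{D(y)^2-D_j^2}{2D_j},
$$
where the equality is \eqref{eq:dual}. If $H_j(y)\ge0$, then $y\ne0$ and $|\inr{y,z}|\ge D(y)$. Hence $\pi(z)\ge\PP(H_j(Y)\ge0)$ for every $j\in S$.

Define $b^j\in\R^R$ by $b^j_i=\sigma_j\bar x_i+r_j$. The numbers $r_j$ are specified below, and satisfy $\sum_j\sigma_jr_j=0$ and $\max_j|r_j|=o(s^{-1/2})$. By \eqref{eq:typical}, Lemma \ref{lemma:tilt} applies to each $b^j$. The numbers $\alpha_j=\sigma_j\sum_{i\in R}(b_i^j-x_{ij})z_i$ satisfy $\sum_{j\in S}\alpha_j=0$, and on $\mathcal B_j$,
\begin{equation}\label{eq:H}
H_j(Y)\ge\alpha_j+\sigma_j\inr{Y_R-b^j,z_R}-\frac{D(Y)^2-D_j^2}{2D_j}.
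\end{equation}
It suffices to find $j\in S$ and $\mathcal A\subset\R^R$ with $\nu_{b^j}(\mathcal A)\ge c_0$, such that the right-hand side of \eqref{eq:H} is nonnegative on $\mathcal B_j\cap\{Y_R\in\mathcal A\}$. These two events are independent, so Lemma \ref{lemma:tilt}(3) then gives $\pi(z)\ge e^{-\kappa\Lambda}e^{-(1+C\kappa)\Lambda/2}$.

\vskip0.2cm
Assume first that $x$ is two-valued. Then $x^2=1+\gamma x$. The two values are at least $2$ apart, so on $\mathcal B_j$ we have $Y_i=x_{ij}$ for $i\in B$. Take
$$
r_j=\frac1{|R|}\sum_{i\in R}(x_{ij}-\sigma_j\bar x_i).
$$
Then $\sum_j\sigma_jr_j=0$. By Hoeffding's inequality for the sum over all rows, and by \eqref{eq:typical}, with high probability $\max_j|r_j|=O(\sqrt{(\log m)/m})+o(1/s)=o(s^{-1/2})$. On $\mathcal B_j$,
$$
D(Y)^2-D_j^2=\frac\gamma m\sum_{i\in R}(Y_i-b_i^j).
$$
So the right-hand side of \eqref{eq:H} is $\alpha_j$ plus a linear form in $Y_R-b^j$. Choose $j$ with $\alpha_j\ge0$ and use Lemma \ref{lemma:tilt}(1).

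\vskip0.2cm
If $x$ is not two-valued, take $r_j=0$. Here the term $\chi$ in the tilt is used to shorten $Y$. Since $ms=o(m^2/s)$, Lemma \ref{lemma:tilt}, \eqref{eq:moments} and Chebyshev's inequality show that the set $\mathcal A_j$ of $y\in\R^R$ with
$$
\sigma_j\inr{y-b^j,z_R}\ge0,\qquad\|y\|_2^2\le\sum_{i\in R}\bigl(\mu_2+\gamma(b_i^j-\mu_1)\bigr)-\frac{\zeta m}{2\sqrt s}
$$
has $\nu_{b^j}(\mathcal A_j)\ge c_0$. On $\mathcal B_j\cap\{Y_R\in\mathcal A_j\}$ we have $D(Y)^2-D_j^2\le\Delta_j-\zeta/(2\sqrt s)$, where
$$
m\Delta_j=\sum_{i\in B}(2|x_{ij}|+1)+\Bigl|\gamma\sum_{i\in R}(\sigma_j\bar x_i-\mu_1)\Bigr|+\Bigl|\sum_{i\in R}\bigl(\mu_2-x_{ij}^2\one_{\{|x_{ij}|\le\sqrt s\}}\bigr)\Bigr|.
$$
By \eqref{eq:B}, the first term has expectation $o(m/s)$. In the other two, write the sum over $R$ as the sum over all rows minus the sum over $B$. The second term then has expectation at most $|\gamma|(\sqrt{m/s}+m/(\theta s)+m|\mu_1|)$. By \eqref{eq:B}, the third has expectation at most $\sqrt{ms}+o(m/s)$. All of these are $o(m/\sqrt s)$, so with high probability $\sum_{j\in S}\Delta_j=o(\sqrt s)$. By \eqref{eq:typical}, $\sum_{j\in S}1/D_j\ge s/2$, and therefore
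$$
\sum_{j\in S}\frac{\Delta_j-\zeta/(2\sqrt s)}{2D_j}\le\sum_{j\in S}\Delta_j-\frac{\zeta\sqrt s}8<0=\sum_{j\in S}\alpha_j .
$$
Hence some $j$ has $\alpha_j\ge(\Delta_j-\zeta/(2\sqrt s))/(2D_j)$. This $j$ and $\mathcal A=\mathcal A_j$ are as required, which completes the proofs of Lemma \ref{lemma:main} and Theorem \ref{thm:lower}.
\endproof

\section{Proof of Theorem \ref{thm:infinite}}
The counterexample in \cite{Men} comes from two columns that share a large entry. Here we use a column that shares the large entries of both $\Gamma_1$ and $\Gamma_2$. When the variance is infinite, those entries carry nearly all of the norm.

By Lemma \ref{lemma:net}, after rescaling $z$, it suffices to show that with high probability no $z$ satisfies
\begin{equation}\label{eq:inf}
\inr{\Gamma_j,z}=\|\Gamma_j\|_2\quad(j=1,2),\qquad\PP\bigl(|\inr{Y,z}|>\|Y\|_2\bigr)\le e^{-cm/2}.
\end{equation}
Below, constants depend on $x$ and $c$. Let $f(t)=-\log\PP(\lfloor x\rfloor=\lfloor t\rfloor)$. Since $\E|x|<\infty$, the entropy $\E f(x)$ of $\lfloor x\rfloor$ is finite. Fix $T\ge1$ and $a,p>0$ such that $x$ falls in each of $[a,T]$ and $[-T,-a]$ with probability at least $p$, and
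$$
\PP(|x|\le T)\ge e^{-c/10},\qquad\E f(x)\one_{\{|x|>T\}}\le c/30 .
$$

Suppose that $z$ satisfies \eqref{eq:inf}. We first show that $\|z\|_1\le C\sqrt m$. Let $I$ be a set of rows with $p^{|I|}\ge e^{-cm/10}$. Expose $Y$ outside $I$. Then require that $a\le|Y_i|\le T$ for $i\in I$, and that each $Y_iz_i$, $i\in I$, has the sign of $\sum_{i\notin I}Y_iz_i$ (ties being broken arbitrarily). This shows that with probability at least $e^{-cm/5}$,
$$
\|Y\|_\infty\le T\qquad\text{and}\qquad|\inr{Y,z}|\ge a\|z_I\|_1.
$$
By \eqref{eq:inf}, $a\|z_I\|_1\le T\sqrt m$. A bounded number of such sets covers all the rows, and the claim follows.

By the law of large numbers, with high probability
$$
\sum_{j=1}^2\sum_{i=1}^mf(x_{ij})\one_{\{|x_{ij}|>T\}}\le cm/10 .
$$
Let $y$ be any vector with $y_i\in\{x_{i1},x_{i2}\}$ for every $i$. With probability at least $e^{-cm/5}$, we have $\lfloor Y_i\rfloor=\lfloor y_i\rfloor$ whenever $|y_i|>T$, and $|Y_i|\le T$ otherwise. By \eqref{eq:inf}, some such realization has $|\inr{Y,z}|\le\|Y\|_2$. As $\|Y-y\|_\infty\le2T$,
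\begin{equation}\label{eq:mix}
|\inr{y,z}|\le\|y\|_2+2T\sqrt m+2T\|z\|_1\le\|y\|_2+C\sqrt m .
\end{equation}

Now let $y_i$ be the larger of $x_{i1},x_{i2}$ in absolute value, and let $y_i'$ be the other one. Then $y+y'=\Gamma_1+\Gamma_2$ and $\|y\|_2^2\le\|\Gamma_1\|_2^2+\|\Gamma_2\|_2^2$. With high probability, $\|y'\|_2^2\le\sum_i|x_{i1}x_{i2}|\le Cm$. Applying \eqref{eq:mix} to $y$ and to $y'$,
$$
\|\Gamma_1\|_2+\|\Gamma_2\|_2=\inr{y+y',z}\le\bigl(\|\Gamma_1\|_2^2+\|\Gamma_2\|_2^2\bigr)^{1/2}+C\sqrt m .
$$
Since $u+w-\sqrt{u^2+w^2}\ge\frac12\min\{u,w\}$ for $u,w\ge0$, one of the two columns has norm at most $2C\sqrt m$. But $\E x^2=\infty$, so $\|\Gamma_j\|_2^2/m\to\infty$ in probability.
\endproof

\appendix
\section{Proof of Theorem \ref{thm:plain}}
\noindent{\bf Sufficiency.} Let $\E x^2=1$, and repeat Sections \ref{sec:upper} and \ref{sec:lower} with $D(y)\equiv1$, so that $A=\Gamma$. For part (a) in the range $s\ge\rho_0d$, first discard rows until $m=\lceil(1+\eps)m^*\rceil$; without normalization this can only make recovery harder. Then $m=O(s)$, and the reduction to \eqref{eq:seq} leads to $\rho>0$. The reduction in Section \ref{sec:lower} only increases $s/d$.

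Section \ref{sec:lower} applies with one simplification. The last term of \eqref{eq:H} vanishes, so one takes $r_j=0$ and any $j$ with $\alpha_j\ge0$, and uses Lemma \ref{lemma:tilt}(1). In Section \ref{sec:upper}, \eqref{eq:D} is trivial, and only \eqref{eq:columns} and Lemma \ref{lemma:self} need new proofs. The latter is used only when $\rho=0$.

Let $\rho>0$, and assume only that $\E x^2=1$. Let $N_j$ be the least number of entries whose removal from $\Gamma_j$ leaves a sum of squares of at most $8m$. By the law of large numbers, $\PP(N_j>0)\to0$. If $N_j>r\ge1$, then $\sum_i\min\{x_{ij}^2,8m/r\}\ge8m$, and by Chernoff's bound this has probability at most $(e/8)^r$. Hence $\E N_j\to0$, and with high probability $\sum_jN_j=o(m)$. Deleting the rows that contain these entries gives \eqref{eq:columns}.

Now let $\rho=0$, and assume that $x$ has an exponential moment. Choose $a>0$ with $\E x^2e^{a|x|}\le2$, and let $W=\min\{x^2,\sqrt s\,|x|\}$. Then $\E e^{aW/\sqrt s}\le1+2a/\sqrt s$. So, with $I_0$ consisting of all rows, a given column violates \eqref{eq:columns} with probability at most $e^{-6am/\sqrt s}$. This is $o(1/d)$, since $m/\sqrt s\ge\sqrt s\log(d/s)\gg\log d$.

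As for Lemma \ref{lemma:self}, we have $\E e^{ux}\le e^{(1+\kappa)u^2/2}$ for small $|u|$, and $\Lambda\|z\|_\infty\le K/\sqrt s\to0$. Thus $q=\inr{Y,z}$ satisfies $\E e^{\pm\Lambda q}\le e^{(1+\kappa)^2\Lambda/2}$, and
$$
\E(|q|-1+\kappa)_+^2\le\E e^{\Lambda(|q|-1+\kappa)}\le2e^{-(1-5\kappa)\Lambda/2}\le2p .
$$

\vskip0.3cm
\noindent{\bf Necessity.} As before, (2) implies (3). Suppose that $x$ has no exponential moment; we show that (3) fails for $v=e_1$. There are $t_k\ge k^2$ with $\PP(|x|>t_k)\ge\exp(-t_k/k^2)$. Fix any $c>0$, and let $m=\lceil t_k/k\rceil$, $d=\lceil e^{cm}\rceil$ and $k\to\infty$. By Lemma \ref{lemma:net}, with high probability the recovery of $e_1$ yields $z$ with $\inr{\Gamma_1,z}=1$ and $\PP(|\inr{Y,z}|\ge1)\le e^{-cm/2}$.

Suppose that $|z_i|\ge4/t_k$ for some $i$, and condition on $W=\sum_{l\ne i}Y_lz_l$. If $|W|\le|z_i|t_k/2$, then $|Y_i|>t_k$ forces $|\inr{Y,z}|\ge1$. Otherwise, $|Y_i|\le t_k/4$ does. Hence $\PP(|\inr{Y,z}|\ge1)\ge\frac12e^{-m/k}$ for large $k$, a contradiction. Therefore $\|z\|_\infty\le4/t_k$, and
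$$
1=\inr{\Gamma_1,z}\le4\|\Gamma_1\|_1/t_k .
$$
The right-hand side has expectation $O(1/k)$, so the probability of recovery tends to zero. Since $c$ is arbitrary, (3) fails.
\endproof

\end{document}
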